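# Fair Service in Polynomial Time: A Constant-Factor Bicriteria Approximation with Outliers for Every Monotone Symmetric Norm of Radii

Claude

*Autonomous unpublished manuscript*

## Abstract

In service-aware individually fair clustering, each retained point must be assigned to a center within its own distance bound, and the cost is a norm of the cluster radii. The known algorithm for $k$ centers and $z$ outliers takes time exponential in $k+z$. We give a deterministic polynomial-time algorithm for arbitrary metrics, arbitrary service bounds, and any monotone symmetric norm given by a value oracle. Provided the bounds can be met exactly, it uses at most $k$ centers and $z$ outliers, exceeds each bound by a factor of at most $21$, and costs at most an absolute constant times the exact-service optimum. The constant we prove is $54{,}000$. The guarantee holds for all such norms at once: the algorithm builds a single polynomial-size list in which every exact-service solution has a counterpart that approximates it under every norm. We also obtain guarantees for cluster diameters and for lotteries that retain each point with a prescribed probability.

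## 1 Introduction

Individual fairness gives each point $x$ a distance $\rho(x)$ within which it should find a center (Jung et al., 2020; Mahabadi & Vakilian, 2020). Anonymous (2026) showed that for minimum sum of radii (MSR), having such a center and being assigned to it can differ in cost by a factor $\Omega(k)$. That paper introduced the *service-aware* model, which constrains the assignment itself. Its algorithm has cost factor $2+\varepsilon$ and service stretch $2$ for every monotone symmetric norm of the radii. It runs in time $(k/\varepsilon)^{O(k)}(k+1)^{k+z}n^{O(1)}$, which is exponential once a fixed fraction of the points may be discarded. We ask whether the same model admits constant factors in polynomial time.

Known polynomial-time results each cover part of the model.

- **Outliers without service bounds.** MSR with outliers has a $(3+\varepsilon)$-approximation (Buchem et al., 2024). Approximation schemes are now known without outliers (Grandoni et al., 2026) and with them (arXiv:2612.42237).
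- **One common service bound, without outliers.** Taziki & Vakilian (2026) obtain cost factor $3.504+\varepsilon$ and stretch $5$ for MSR.
- **Individual bounds and outliers, without a cost.** This is priority $k$-center with outliers, for which Bajpai et al. (2021) obtain stretch $9$.
- **General norms, with neither bounds nor outliers.** Herold et al. (2025) give an $O(\log k)$-approximation, and a constant factor with $O(k)$ centers. They ask for a constant factor with $k$ centers.

Gadekar (2026) treats general norms with outliers, but in time exponential in $k$ and without individual bounds.

Combining these requirements raises two difficulties. A general norm imposes a separate budget at logarithmically many radius scales, while the center and outlier budgets must hold exactly. Also, the usual way to save centers is to replace many balls by one large ball, and this can violate the service bounds of the points inside.

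Our approach divides balls according to how much mass a fractional solution places around them. We run a dual ascent in increasing order of $\rho$ and enforce the dual constraint only for *crowded* balls. The points stopped by these balls can be gathered into few groups at each scale. The other constraints may be violated, but a violated ball conflicts with little fractional mass. A small disjoint family of violated balls therefore recovers the entire violation. Because nothing is lost in this step, both hard budgets can be preserved.

Several ingredients come from earlier work. The dual ascent builds on Charikar & Panigrahy (2001), with penalties for outliers as in Charikar et al. (2001). The reduction to a forest follows Chakrabarty et al. (2016). The vertex-counting argument and the LP-guided enumeration of the top scales adapt ideas of Adjiashvili et al. (2018). The packing step uses the fractional local-ratio method (Bar-Yehuda et al., 2006). The last step combines the bipoint rounding of Jain & Vazirani (2001) with the minimum-priority pivot of Anonymous (2026).

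### 1.1 Our contributions

**A polynomial-time algorithm for the full model.** On instances that admit exact service, we obtain constant cost and stretch $21$ without exceeding either budget (Theorem 10 and Corollary 11). We know of no earlier polynomial-time constant-factor guarantee with both individual service bounds and outliers, even for the sum of radii. The problem raised by Herold et al. (2025) is the special case with neither. Our constants are much larger than those of the exponential-time algorithm, and we do not claim that they are tight.

**One list for all norms.** The algorithm does not consult the norm until its last step. For each exact-service solution, its list contains a solution whose $\ell$ largest radii have sum at most a constant times as large, simultaneously for every $\ell$.

**Diameters and fair outlier selection.** The guarantee extends to norms of diameters (Corollary 12). Anonymous (2026) also proposes adding fairness to the choice of outliers. We show that any retention probabilities attainable by a lottery over low-cost exact solutions are attainable in polynomial time, with our cost and stretch factors (Theorem 13). In this extension, the number of outliers is controlled only in expectation.

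After the definitions in Section 2, Section 3 constructs a structured fractional solution. Section 4 rounds it when centers have a price, and Section 5 restores the budgets. Section 6 gives the extensions.

## 2 Preliminaries

We allow weights and a separate set of candidate centers. Let $(P\cup F,d)$ be a rational metric on $n\ge2$ points. The input includes rational priorities $\rho:P\to\mathbb{Q}_{\ge0}$, weights $w:P\to\mathbb{Z}_{\ge0}$ in binary, and integers $1\le k\le n$ and $W\ge0$. Any fairness parameter $\lambda$ is absorbed into $\rho$. We write $\mathrm{Ball}(c,r)=\{c'\in F:d(c,c')\le r\}$.

**Definition 1.** A *solution* consists of centers $C\subseteq F$, retained points $X\subseteq P$, and an assignment $\sigma:X\to C$. Its radius vector $R$ has entries $R_c=\max_{x\in\sigma^{-1}(c)}d(x,c)$, with $\max\emptyset=0$. The solution is *feasible* if $|C|\le k$ and $w(X)\ge W$. It has *stretch* $\beta$ if $d(x,\sigma(x))\le\beta\rho(x)$ for all $x\in X$. It is *exact* if it has stretch $1$.

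The *standard model* of Anonymous (2026) has $F=P$, unit weights and $W=n-z$, and requires each center to belong to its own cluster. The last condition can be imposed afterwards, since retaining each center and assigning it to itself increases no radius.

For a nonnegative vector $u$, let $\mathrm{top}_\ell(u)$ be the sum of its $\ell$ largest entries, padding with zeros as needed. This function is monotone, homogeneous, and subadditive under both addition and concatenation. We use the classical majorization inequality (see Chakrabarty & Swamy, 2019). For nonnegative $u,u'\in\mathbb{R}^k$ and every monotone symmetric norm $\Phi$,

$$\mathrm{top}_\ell(u)\le\gamma\,\mathrm{top}_\ell(u')\ \text{ for all }\ell\quad\Longrightarrow\quad\Phi(u)\le\gamma\,\Phi(u').\tag{1}$$

## 3 Anchored Fractional Solutions

This section replaces the norm by budgets on radius scales. It then finds a fractional solution whose dense regions lie close to a small set of anchors.

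### 3.1 Radius profiles and the relaxation

Let $T=\lceil\log_4n\rceil$. A *profile* consists of a positive input distance $\Delta$ and powers of two

$$1\le b_0<b_1<\dots<b_{T-1}\le2^Tk.$$

The sequence is a subset of a set of size $O(\log n)$, so there are polynomially many profiles. Put $\Delta_t=\Delta/4^t$ for $0\le t\le T$. The *budget vector* $\Lambda$ has $b_t$ entries equal to $\Delta_t$ for each $t<T$, and $n$ entries equal to $\Delta_T$.

A *ball* is a pair $B=(c,t)$ with center $c\in F$ and *level* $t\in\{0,\dots,T\}$. Define

$$r(x,t)=\min\{\rho(x),\Delta_t\},\qquad N(B)=\{x\in P:d(x,c)\le r(x,t)\}.$$

The relaxation has variables $y_B\ge0$ and $q_x\in[0,1]$. Writing $y_t(S)=\sum_{c\in S}y_{(c,t)}$, its constraints are

$$\sum_By_B\le k,\qquad \sum_{j\le t}y_j(F)\le b_t\ \ (t<T),\qquad q_x\le\sum_{B:\,x\in N(B)}y_B,\qquad\sum_xw_xq_x\ge W.\tag{LP}$$

**Lemma 2.** *For every exact feasible solution with radius vector $R^*\ne0$, there is a profile for which (LP) has a $0/1$ solution and $\mathrm{top}_\ell(\Lambda)\le17\,\mathrm{top}_\ell(R^*)$ for all $\ell$.*

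*Proof.* Let $\Delta=\max_cR^*_c$. Give each center $c$ the largest level $t\le T$ with $R_c^*\le\Delta_t$, and let $n_t$ count the centers of level $t$. Then $n_0\ge1$. For $t<T$, put $m_t=\sum_{j\le t}2^{t-j}n_j$ and let $b_t$ be the least power of two that is at least $m_t$. We have $b_t<2m_t\le2^Tk$ and $m_{t+1}\ge2m_t$, so this is a profile. The centers with their levels, together with the retained points, satisfy (LP).

Let $\widehat R$ have $n_j$ entries $\Delta_j$ for each $j<T$. Then $\mathrm{top}_\ell(\widehat R)\le4\,\mathrm{top}_\ell(R^*)$. Concatenate $2^{i+1}$ copies of $4^{-i}\widehat R$ for each $0\le i<T$. The result has $2m_t\ge b_t$ entries $\Delta_t$ for every $t<T$, and its $\mathrm{top}_\ell$ value is at most $4\,\mathrm{top}_\ell(\widehat R)$. The remaining entries of $\Lambda$ sum to $n\Delta_T\le\Delta\le\mathrm{top}_\ell(R^*)$. □

### 3.2 Hitting heavy paths in a forest

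A path in a rooted forest is *vertical* if it runs from a node to one of its descendants, possibly itself.

**Lemma 3.** *Suppose the nodes of a rooted forest are divided into $h$ levels and have values $f(v)\ge0$, with total at most $b_t$ on level $t$. In time polynomial in the input size and $\sum_t b_t$, one can find a node set that meets every vertical path of value at least $1/8$ and has at most $16b_t+h$ nodes on level $t$.*

*Proof.* Give node $v$ length $16f(v)$. Let $D_v$ be the total length from the root through $v$, and associate with $v$ the interval $[D_v-16f(v),D_v]$.

For each integer $j\ge0$, form a forest on the pairs $(v,j)$ for which this interval overlaps $[j,j+1]$ in positive length. Ancestry is inherited, and a pair counts as its own ancestor. Call $(v,j)$ *terminal* if $D_v\ge j+1$. Discard pairs that are not ancestors of a terminal.

Consider nonnegative variables on the remaining pairs, subject to two conditions:

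- the ancestors of each terminal sum to exactly $1$;
- the pairs whose node has level $t$ sum to at most $16b_t$.

The overlap lengths satisfy both conditions. Compute a vertex $\xi$ of this polytope.

Call a pair *last* if it is the lowest positive ancestor of some terminal. Terminals with the same last pair impose the same equation on the support of $\xi$. Since $\xi$ is a vertex, its support size is at most the number of last pairs plus $h$. Hence at most $h$ positive pairs are not last. Select the nodes of these pairs and of all pairs with $\xi=1$. This respects the stated counts.

Every terminal has a selected ancestor. If it has only one positive ancestor, that ancestor has value $1$. If it has several, the highest is not last, because the ancestors of a last pair sum to $1$.

Finally, a vertical path of value at least $1/8$ has length at least $2$, so its intervals cover some $[j,j+1]$. The path contains the node of a terminal $(v,j)$ and the nodes of all ancestors of that pair. It therefore contains a selected node. □

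### 3.3 Constructing anchors

For a solution $y$ of (LP), define the local mass $u_t(c)=y_t(\mathrm{Ball}(c,2\Delta_t))$. We say that sets $S_0,\dots,S_{T-1}\subseteq F$ *anchor* $y$ if $|S_t|\le17b_t$ and, for every $c\in F$ and every interval $J\subseteq\{0,\dots,T-1\}$,

$$\sum_{t\in J}u_t(c)>\tfrac38\quad\Longrightarrow\quad d(c,S_t)\le16\Delta_t\ \text{ for some }t\in J.\tag{2}$$

**Lemma 4.** *Given a profile, a deterministic polynomial-time algorithm either reports failure or returns a solution of (LP) with sets that anchor it. It does not fail if (LP) has a $0/1$ solution.*

*Proof.* Let $H$ be the number of levels $t<T$ with $b_t<T$. Since $b_t\ge2^t$, we have $H\le\lceil\log_2T\rceil=O(\log\log n)$. Divide the levels below $T$ into three intervals:

$$I_1=\{t:b_t<H\},\qquad I_2=\{t:H\le b_t<T\},\qquad I_3=\{t:b_t\ge T\}.$$

It suffices to obtain (2) within each interval, with threshold $1/8$. We choose $y$ to make this possible on $I_1$, and then show that any $y$ works on $I_2$ and $I_3$.

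*The interval $I_1$.* If it is empty, take any solution of (LP). Otherwise, it has at most $H$ levels, and every solution of (LP) places total mass less than $H$ on them.

We run a recursive search whose state is $(S_t)_{t\in I_1}$, initially all empty. A ball $(c,t)$ with $t\in I_1$ is *unsettled* if $d(c,S_t)>6\Delta_t$. Let $u'_t(c)$ be the part of $u_t(c)$ that comes from unsettled balls. At each state, start with an empty list $L$ and no forbidden balls, and perform up to $16H^2$ rounds:

1. Solve (LP) with all forbidden balls set to zero. Stop the rounds if this is infeasible.
2. For each $t\in I_1$, take a maximal set of points $a\in F$ with $u'_t(a)>1/(16H)$ and pairwise distances greater than $4\Delta_t$.
3. For each point $a$ so chosen, add $(a,t)$ to $L$ and forbid every unsettled ball $(c,t)$ with $d(c,a)\le6\Delta_t$.

Suppose all rounds are feasible. Once $u'_t(c)$ exceeds $1/(16H)$, the point $c$ is within $4\Delta_t$ of a chosen point, so $u'_t(c)=0$ in all later rounds. The average $y$ of the solutions therefore satisfies

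$$u'_t(c)\le\frac1{16H}+\frac{H}{16H^2}=\frac1{8H}.$$

If $d(c,S_t)>16\Delta_t$, then $u_t(c)=u'_t(c)$. Thus (2) holds on $I_1$ with threshold $1/8$, and the search ends with this $y$.

If some round is infeasible, branch on every $(a,t)\in L$ with $|S_t|<b_t$ by adding $a$ to $S_t$. The sets $\mathrm{Ball}(a,2\Delta_t)$ chosen at one level in one round are disjoint. Hence each round lists at most $16H^2$ pairs, and $|L|\le256H^4$. The depth is at most $\sum_{t\in I_1}b_t<2H$, so the search has $H^{O(H)}=n^{o(1)}$ states.

Now let $y^*$ be a $0/1$ solution. We follow a branch on which $|S_t|$ is at most the number of settled level-$t$ balls of $y^*$. If a round is infeasible, then $y^*$ uses a forbidden ball $(c,t)$. This ball is unsettled, so $|S_t|<b_t$. The listed pair that forbade it gives a permitted branch that settles it and maintains the invariant. As the depth is bounded, this branch reaches a state where all rounds are feasible.

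*The intervals $I_2$ and $I_3$.* We build a forest with levels $V_T,\dots,V_0$, starting from $V_T=F$. Given $V_{t+1}$, scan its points in nonincreasing order of

$$f_t(v)=y_t(\mathrm{Ball}(v,6\Delta_t)).$$

If $v$ is within $12\Delta_t$ of a point already in $V_t$, make that point its parent. Otherwise put a copy of $v$ in $V_t$ as its parent.

Let $\pi_t(c)$ be the level-$t$ ancestor of $c\in F$. Since $16\Delta_{t+1}+12\Delta_t=16\Delta_t$, induction gives $d(c,\pi_t(c))\le16\Delta_t$. In particular $d(c,\pi_{t+1}(c))\le4\Delta_t$, so

$$f_t(\pi_t(c))\ge f_t(\pi_{t+1}(c))\ge u_t(c).$$

The sets $\mathrm{Ball}(v,6\Delta_t)$ for $v\in V_t$ are disjoint, so $\sum_{v\in V_t}f_t(v)\le b_t$.

Apply Lemma 3 to the forest restricted to $I_2$, and again to the forest restricted to $I_3$. Let $S_t$ be the nodes selected on level $t$. For $i\in\{2,3\}$ and $t\in I_i$ we have $|I_i|\le b_t$, so $|S_t|\le17b_t$. If $J\subseteq I_i$ has $\sum_{t\in J}u_t(c)>1/8$, then the vertical path $(\pi_t(c))_{t\in J}$ contains a selected node, as required. □

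## 4 The Priority-Ordered Rounding Algorithm

Fix an anchored solution $(y,q)$ and a rational price $\mu>0$ per center. This section constructs a solution of stretch $7$ with $w(X)-\mu|C|\ge W-\mu k$ and radii controlled by $\Lambda$.

### 4.1 Dual ascent on crowded balls

For $B=(c,t)$ and $x\in N(B)$, the *rivals* of $B$ at $x$ are

$$\Gamma(x,B)=\{(c',t'):\ \Delta_{t'}\ge r(x,t),\ \ d(c,c')\le2r(x,t')\}.$$

Such a ball $B$ is *crowded for $x$* if $r(x,t)\le\Delta_T$ or $y(\Gamma(x,B))>1/2$.

Start with $\alpha=0$ and process $P$ in nondecreasing order of priority. Raise $\alpha_x$ until either $\alpha_x=w_x$ or some ball $B$ crowded for $x$ has $\alpha(N(B))\ge\mu$. If a condition already holds, $\alpha_x$ stays zero.

If the second condition holds when the raise ends, call $x$ *stopped*. Record one such ball $B_x=(c_x,t_x)$ and put $r_x=r(x,t_x)$. The *core* $K_x$ is the set of points of $N(B_x)$ with positive $\alpha$ at that moment. The processing order gives

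$$\alpha(K_x)\ge\mu,\qquad \rho(x')\le\rho(x)\ \text{ and }\ d(x',c_x)\le\min\{\rho(x'),r_x\}\quad\text{for }x'\in K_x.\tag{3}$$

Also $d(x,c_x)\le r_x$. Every point that is not stopped has $\alpha_x=w_x$.

Using the final values of $\alpha$, call a ball $B=(c,t)$ *profitable* if its gain $g_B=\alpha(N(B))-\mu$ is positive. For such a ball, let $K_B=\{x\in N(B):\alpha_x>0\}$. Let $x_B$ be the last processed point of $K_B$, and put $r_B=r(x_B,t)$.

**Lemma 5.** *Every profitable ball $B$ has level less than $T$. The profitable balls $B'$ with $r_{B'}\ge r_B$ and $K_{B'}\cap K_B\ne\emptyset$, including $B$ itself, have total $y$-mass at most $1/2$.*

*Proof.* Write $B=(c,t)$. The value $\alpha_{x_B}$ was raised by a positive amount, and the raise ended with $\alpha(N(B))>\mu$. Hence $B$ is not crowded for $x_B$. This gives $r_B>\Delta_T$, so $t<T$, and it gives $y(\Gamma(x_B,B))\le1/2$.

Let $B'=(c',t')$ be as in the statement and take $x\in K_B\cap K_{B'}$. We have $\Delta_{t'}\ge r_{B'}\ge r_B=r(x_B,t)$, and therefore $r(x_B,t')\ge r(x_B,t)$. Since $\rho(x)\le\rho(x_B)$,

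$$d(c,c')\le r(x,t)+r(x,t')\le r(x_B,t)+r(x_B,t')\le2r(x_B,t').$$

Thus $B'\in\Gamma(x_B,B)$. □

### 4.2 Recovering the fractional gain

**Lemma 6.** *One can find in polynomial time a family $\mathcal A$ of profitable balls, with pairwise disjoint sets $K_B$ and at most $2b_t$ balls of level $t$, such that*

$$\sum_{B\in\mathcal A}g_B\ \ge\sum_{B\text{ profitable}}y_Bg_B.$$

*Proof.* Number the profitable balls $1,\dots,m$ in nondecreasing order of $r_B$. Write $K_i,g_i,y_i,t_i$ for their sets, gains, masses and levels. For $j<i$, put

$$a_{ji}=\mathbf 1[K_j\cap K_i\ne\emptyset]+\frac{\mathbf 1[t_j=t_i]}{2b_{t_j}}.$$

Define recursively $e_i=\max\{0,\ g_i-\sum_{j<i}a_{ji}e_j\}$. Scan $i=m,\dots,1$. Add $i$ to $\mathcal A$ if $e_i>0$, the set $K_i$ is disjoint from all accepted sets, and fewer than $2b_{t_i}$ balls of its level have been accepted.

Each accepted $i$ satisfies $g_i=e_i+\sum_{j<i}a_{ji}e_j$. Each rejected $j$ with $e_j>0$ satisfies $\sum_{i\in\mathcal A,\,i>j}a_{ji}\ge1$. Hence $\sum_{i\in\mathcal A}g_i\ge\sum_je_j$.

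On the other hand, $g_i\le e_i+\sum_{j<i}a_{ji}e_j$ for every $i$. Lemma 5 and the bound $y_t(F)\le b_t$ give

$$\sum_iy_ig_i\le\sum_je_j\Big(y_j+\sum_{i>j}a_{ji}y_i\Big)\le\sum_je_j\Big(\frac12+\frac12\Big).\qquad\square$$

### 4.3 Grouping the stopped points

**Lemma 7.** *In polynomial time, the stopped points can be partitioned into groups, each with a level $t$ and a minimum-priority member $p$, called its leader, so that:*

1. *there are at most $25b_t$ groups of level $t<T$, and at most $n$ of level $T$;*
2. *$r_p\le6\Delta_t$;*
3. *$d(x,x')\le\min\{6\rho(x),36\Delta_t\}$ for every member $x$ and every $x'\in K_p$.*

*Proof.* A stopped point with $r_x\le\Delta_T$ forms its own group of level $T$. Its core lies within distance $2r_x\le2\min\{\rho(x),\Delta_T\}$ of it.

Every other stopped point $x$ has $y(\Gamma(x,B_x))>1/2$, and all these rivals have level less than $T$. Call a rival of level $t'$ *large* if $6\Delta_{t'}>\rho(x)$.

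*Case 1: the large rivals have mass at least $1/8$.* Give $x$ the largest level $t<T$ with $6\Delta_t>\rho(x)$. Its large rivals have level at most $t$ and centers within $2\rho(x)$ of $c_x$.

For each $t$, scan the points given level $t$ in nondecreasing order of priority. A point joins an earlier leader of this scan if they share a large rival. Otherwise it becomes a leader. The leaders have disjoint sets of large rivals, so (LP) allows at most $8b_t$ of them.

If $x$ has leader $p$, then $d(c_x,c_p)\le4\rho(x)$. By (3), every $x'\in K_p$ satisfies

$$d(x,x')\le r_x+4\rho(x)+r_p\le6\rho(x)<36\Delta_t.$$

Also $r_p\le\rho(p)<6\Delta_t$.

*Case 2: the large rivals have mass less than $1/8$.* The other rivals have mass greater than $3/8$. Their levels lie in the interval

$$J=\{t<T:r_x\le\Delta_t\le\rho(x)/6\},$$

and those of level $t$ have centers in $\mathrm{Ball}(c_x,2\Delta_t)$. By (2), there are $t\in J$ and $a\in S_t$ with $d(c_x,a)\le16\Delta_t$. Choose one such pair $(a,t)$ for $x$.

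The points that choose the same pair form a group of level $t$, led by a member $p$ of minimum priority. There are at most $17b_t$ such groups. Every member has $r_x\le\Delta_t\le\rho(x)/6$. Hence, for $x'\in K_p$,

$$d(x,x')\le r_x+32\Delta_t+r_p\le34\Delta_t\le6\rho(x).\qquad\square$$

### 4.4 The solution at a fixed price

**Lemma 8.** *For every rational $\mu>0$, one can compute in polynomial time a solution of stretch $7$ with*

$$w(X)-\mu|C|\ge W-\mu k\qquad\text{and}\qquad\mathrm{top}_\ell(R)\le1052\,\mathrm{top}_\ell(\Lambda)\ \text{ for all }\ell.$$

*Proof.* We build a family $\mathcal K$ of disjoint sets, each with a center $c_K$ and a scale $s_K$. Begin with the sets $K_B$ for $B=(c,t)\in\mathcal A$, using center $c$ and scale $\Delta_t$. Then scan the leaders $p$ in any order. Add $K_p$, with center $c_p$ and scale $r_p$, if it is disjoint from all current sets. Every $x'\in K\in\mathcal K$ satisfies

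$$d(x',c_K)\le\min\{\rho(x'),s_K\}.\tag{4}$$

Cores are nonempty because $\mu>0$, so each leader's core meets some $K\in\mathcal K$. Attach the leader's group to one such $K$.

Open all centers $c_K$. Retain the points of $\bigcup\mathcal K$ and all stopped points. Assign each point of $K$ to $c_K$. Assign every other stopped point to the center of the set to which its group is attached.

*Service.* Points of $\bigcup\mathcal K$ are covered by (4). Let $x$ be another retained point, in a level-$t$ group with leader $p$ that is attached to $K$. Take $x'\in K_p\cap K$. Then $\rho(x')\le\rho(p)\le\rho(x)$, so Lemma 7 and (4) give

$$d(x,c_K)\le\min\{7\rho(x),\ 36\Delta_t+s_K\}.$$

*Radii.* The radius needed for $K$ is at most $s_K$ plus $36$ times the largest $\Delta_t$ among its attached groups, if there are any. Each group is attached once. If several sets share a center, that center takes the maximum of their radii, which only deletes entries from the vector.

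The scales of $\mathcal A$ fit into two copies of $\Lambda$. The values $\Delta_t$ of the groups fit into $25$ copies, and a leader's core has scale at most $6\Delta_t$. Therefore

$$\mathrm{top}_\ell(R)\le(2+25\cdot6+25\cdot36)\,\mathrm{top}_\ell(\Lambda)=1052\,\mathrm{top}_\ell(\Lambda).$$

*Retained weight.* Let $G=\sum_{B\text{ profitable}}y_Bg_B$. Points outside $X$ have $w_x=\alpha_x$. Disjointness, (3) and Lemma 6 give

$$w(P\setminus X)\le\alpha(P)-\sum_{K\in\mathcal K}\alpha(K)\le\alpha(P)-\mu|C|-G.$$

Since $0\le\alpha_x\le w_x$, the constraints of (LP) give

$$W\le\sum_x(w_x-\alpha_x)+\sum_By_B\,\alpha(N(B))\le w(P)-\alpha(P)+\mu k+G.$$

Adding the two inequalities yields $W-\mu k\le w(X)-\mu|C|$. □

## 5 Restoring Both Budgets

We now combine a solution with too many centers and a solution with at most $k$ centers. Routing through a minimum-priority point controls service and radii together.

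**Lemma 9.** *Let $(C_i,X_i,\sigma_i)$, for $i=1,2$, be solutions of stretch $\beta$ with radius vectors $R^i$ and $|C_i|=k_i$, where $k_1>k\ge k_2$. Put $\theta=(k-k_2)/(k_1-k_2)$. One can compute in polynomial time a solution with at most $k$ centers and stretch $3\beta$ such that*

$$w(X)\ge\theta w(X_1)+(1-\theta)w(X_2),\qquad\mathrm{top}_\ell(R)\le\mathrm{top}_\ell(R^1)+2\,\mathrm{top}_\ell(R^2)\ \text{ for all }\ell.$$

*Proof.* Treat $C_1$ and $C_2$ as disjoint copies. Identifying coincident centers at the end preserves all bounds.

For each $a\in C_2$ whose cluster meets $X_1$, let $p_a$ have minimum priority in $\sigma_2^{-1}(a)\cap X_1$, and set $\varphi(a)=\sigma_1(p_a)$. Every $x\in\sigma_2^{-1}(a)\cap X_1$ satisfies

$$d(x,\varphi(a))\le d(x,a)+d(a,p_a)+d(p_a,\varphi(a))\le\min\{3\beta\rho(x),\ 2R^2_a+R^1_{\varphi(a)}\}.\tag{5}$$

Extend the image of $\varphi$ to a set $D\subseteq C_1$ of size $k_2$. For a set $E\subseteq C_1\setminus D$ of size $k-k_2$, consider two options:

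- **Option I.** Open $C_2\cup E$ and serve $X_2$ by $\sigma_2$.
- **Option II.** Open $D\cup E$ and serve $X_1\cap X_2$ by $\varphi\circ\sigma_2$.

In either option, also serve each $x\in X_1\setminus X_2$ by $\sigma_1(x)$ if that center is open. Option I clearly meets the stretch and radius bounds. Option II meets them by (5), since each $a$ enlarges only the center $\varphi(a)$.

Choose $E$ uniformly, and independently choose Option II with probability $\theta$. Every center of $C_1$ is then open with probability $\theta$. Points of $X_1\cap X_2$, $X_1\setminus X_2$ and $X_2\setminus X_1$ are retained with probabilities $1$, $\theta$ and $1-\theta$, respectively. The expected weight is thus $\theta w(X_1)+(1-\theta)w(X_2)$.

To attain this value deterministically, let $E$ consist of the $k-k_2$ centers of $C_1\setminus D$ that serve the most weight from $X_1\setminus X_2$, and take the better option. □

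**Theorem 10.** *Let $\gamma=54{,}000$. A deterministic polynomial-time algorithm outputs a list of feasible solutions of stretch $21$ with the following property. For every exact feasible solution, with radius vector $R^*$, some listed solution has*

$$\mathrm{top}_\ell(R)\le\gamma\,\mathrm{top}_\ell(R^*)\qquad\text{for all }\ell.$$

*Proof.* First open the $k$ heaviest points of $P\cap F$ as singletons, or all of them if there are fewer. List this solution if it is feasible. This handles $R^*=0$.

Run Lemma 4 for every profile. Whenever it succeeds, apply Lemma 8 at prices that are multiples of $1/(2k)$ between $1/(2k)$ and $w(P)+1$, as follows.

If the lowest price gives $|C|\le k$, then $w(X)\ge W-1/2$. By integrality this solution is feasible, and we list it.

Otherwise, note that the highest price gives $|C|\le k$, since $|C|>k$ would imply $w(X)\ge W+\mu>w(P)$. Bisection therefore finds adjacent prices $\mu_1<\mu_2$ whose solutions have $k_1>k\ge k_2$ centers. This step does not require monotonicity. With $\theta$ as in Lemma 9, put

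$$s=\theta(k_1-k)=(1-\theta)(k-k_2)\le k.$$

Lemma 8 gives

$$\theta w(X_1)+(1-\theta)w(X_2)\ge W-(\mu_2-\mu_1)s\ge W-\tfrac12.$$

By integrality, Lemma 9 returns a feasible solution of stretch $21$, which we list.

In both cases, $\mathrm{top}_\ell(R)\le3\cdot1052\,\mathrm{top}_\ell(\Lambda)$. For $R^*\ne0$, Lemma 4 succeeds on the profile of Lemma 2, and the resulting factor is $3\cdot1052\cdot17<\gamma$. There are polynomially many profiles, and each bisection takes $O(\log(k(w(P)+2)))$ steps. □

**Corollary 11.** *Let $\Phi$ be a monotone symmetric norm on $\mathbb{R}^k$, given by a value oracle. Suppose an instance of the standard model admits exact service with $k$ centers and $z$ outliers. A deterministic polynomial-time algorithm returns a solution within both budgets, with stretch $21$ and cost $\Phi(R)$ at most $\gamma$ times the exact-service optimum.*

*Proof.* Return the listed solution that minimizes $\Phi$, and apply (1). □

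## 6 Extensions to Diameters and Outlier Lotteries

### 6.1 Norms of diameters

**Corollary 12.** *Corollary 11 holds for monotone symmetric norms of cluster diameters, with cost factor $2\gamma$.*

*Proof.* In the standard model each cluster contains its center, so its diameter lies between its radius and twice its radius. Apply Theorem 10 and (1) to an exact solution that is optimal for the diameter objective. Return the listed solution that is best for that objective. □

### 6.2 Prescribed retention probabilities

A deterministic solution always excludes the same points. The lottery model of Harris et al. (2019) instead promises each point a probability of service. Because Theorem 10 allows arbitrary weights, the ellipsoid argument of Carr & Vempala (2002) applies.

**Theorem 13.** *Let $\Phi$ be a monotone symmetric norm given by a value oracle, and let $U\ge0$ and $\tau\in[0,1]^P$ be rational. Suppose some distribution over exact solutions with at most $k$ centers and $\Phi(R)\le U$ retains each $x$ with probability at least $\tau_x$. Then one can compute in polynomial time a distribution with the same retention guarantees, supported on solutions with at most $k$ centers, stretch $21$ and $\Phi(R)\le\gamma U$.*

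*Proof.* Call a solution *good* if it meets the last three bounds. Consider the following system in the variables $(w,\zeta)$:

$$w\ge0,\qquad\tau\cdot w\ge\zeta+1,\qquad w(X)\le\zeta\ \text{ for every good solution}.$$

Take a rational point satisfying the first two conditions. By averaging, some exact solution in the assumed distribution has $w(X)\ge\tau\cdot w$. Clear denominators and apply Theorem 10 with this target. By (1), the list contains a good solution with $w(X)\ge\tau\cdot w>\zeta$.

Thus every query yields a violated constraint. The ellipsoid method produces polynomially many good solutions whose constraints already make the system infeasible.

Some convex combination of their retention vectors dominates $\tau$. Otherwise, a separating hyperplane would give $w\ge0$ with $\tau\cdot w>\max_Xw(X)$ over these solutions, and rescaling would satisfy the reduced system. A linear program finds the combination. □

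The expected number of outliers is at most $\sum_x(1-\tau_x)$. The theorem does not bound their number in each draw.

**Limits of the guarantees.** Stretch $2-\delta$, for any fixed $\delta>0$, is impossible for deterministic budget-preserving algorithms unless $\mathrm{FPT}=\mathrm{W}[2]$, even in FPT time (Anonymous, 2026, Theorem 13). Also, the comparison of partial sums in Theorem 10 cannot be replaced by a coordinatewise comparison of sorted radii unless $\mathrm P=\mathrm{NP}$. With large priorities and no outliers, such a list would give a constant-factor approximation for non-uniform $k$-center, which Chakrabarty et al. (2016) prove NP-hard.

## 7 Conclusion

On instances that admit exact service, constant cost and constant stretch are attainable in polynomial time for every monotone symmetric norm of radii, with both budgets preserved. The main step enforces dual constraints only where the fractional solution is crowded and recovers all other violations by packing. The best polynomial-time stretch for this model remains undetermined here, and the cost constant has not been optimized. Another open question is whether the lottery can respect an outlier budget in every draw.
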